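\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{I}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The Price of Catching 'Em All: \\ The Sample Complexity of Fair Feature Learning}
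\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fair features are supposed to make downstream models fair, yet a freshly trained model often recovers the group from them. We determine how much data it takes to prevent this. Suppose the features must serve a family of tasks of dual VC dimension $D$ almost as well as the best exactly fair features do. Suppose the downstream user has $m$ samples, unlimited computation, and any training procedure from a known, exponentially long list. Then $\Theta(mD/\eps^2)$ samples are necessary and sufficient to keep the user's model $\eps$-fair, for $m$ ranging from a polynomial threshold to an exponential in $D$. The upper bound assumes nothing about the population and holds even if the user sees the encoder and its training data. The lower bound holds for every encoder and uses one simple training procedure. It follows that fair features are learnable for a family of binary tasks exactly when its VC dimension is finite. We also show that debates about fairness end: against an opponent who may raise any criterion, $\Theta(D/\eps^2)$ rounds bring the violations down to $\eps$. The same learner attains the Pareto frontier between independence, separation and accuracy for the whole family of tasks.
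\end{abstract}

\section{Introduction}
\label{sec:intro}

An organization that shares data about people cannot control what is built on it. Fair representation learning offers a way out \citep{zemel2013}. The organization replaces each record by features that have the same distribution in two groups and remain useful for many prediction tasks. Every model built on these features then selects both groups at equal rates, whatever its builder intended.

In practice, the features are trained until an adversary can no longer detect the group \citep{edwards2016,madras2018}. A second adversary, trained afterwards, frequently detects it anyway \citep{elazar2018}. The Pok\'emon theorem of \citet{smola2026} gives a reason for pessimism: groups can agree on any finite checklist of criteria and still differ on one more. That theorem leaves open whether the violations must stay large when the features are revised after each one. \emph{Does the cycle of finding and repairing violations end, and are the features still useful when it does?}

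Guarantees against all downstream models are available for encoders that have few possible outputs or transmit little information \citep{jovanovic2023,gitiaux2021}. The data these guarantees need grow exponentially with the number of bits in the features, and they do not say whether other fair features would predict better. Indeed, \citet{smola2026} pose the choice of the best features for a family of tasks as an open problem. But a downstream user also works from a finite sample. This suggests a second question: \emph{how much data does it take to learn the best fair features, when the user has $m$ samples?}

The answer is about $D$ times as much as the user has, where $D$ is the dual VC dimension of the family of tasks. For linear classifiers, $D$ is the number of input features. The factor comes from an asymmetry between the two sides. The user makes one decision about each individual and can pool faint evidence from all $D$ coordinates to make it. The encoder must repair the coordinates themselves.

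Our contributions are as follows:
\begin{enumerate}[leftmargin=1.5em, itemsep=1pt, topsep=2pt]
  \item \textbf{The Debate Ends.} Against an opponent who knows the population and may raise any criterion, $O(D/\eps^2)$ rounds yield features that are $\eps$-fair and nearly as accurate, on all tasks at once, as the best exactly fair features (Section~\ref{sec:debate}).
  \item \textbf{Fair Feature Learning Is Possible.} Against downstream users with $m$ samples and unlimited computation, $O(mD/\eps^2)$ samples give the same guarantee on every population, once $m$ exceeds a polynomial threshold (Section~\ref{sec:users}).
  \item \textbf{Impossibility with Less Data.} Both bounds are optimal up to constant factors, until the sample size becomes exponential in $D$. This holds for every family of binary tasks with $D$ above an absolute constant. A family of infinite VC dimension admits no learner at all (Section~\ref{sec:lower}).
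  \item \textbf{The Frontier for a Family of Tasks.} With the same sample size, the learner attains any achievable combination of independence, separation and accuracy across the family (Section~\ref{sec:frontier}).
\end{enumerate}
These results concern data. Our learner is not computationally efficient.

\section{Background}
\label{sec:background}

\subsection{Features, Tasks and Fairness}
\label{sec:setting}

An individual has a record $X \in \Xs$ and belongs to a group $G \in \{a,b\}$. The \emph{population} is the unknown pair $(P_a,P_b)$ of distributions of $X$ in the two groups. One \emph{sample} consists of an independent draw from each. To avoid questions of measurability, $\Xs$ is countable and algorithms use discrete randomness. No bound depends on the size of $\Xs$. The letter $C$ denotes absolute constants, which may change from line to line.

A \emph{task} is a function $f:\Xs\to[0,1]$. Its outcome $Y_f\in\{0,1\}$ is drawn with $\Pr[Y_f=1\mid X,G]=f(X)$. The record may contain the group, so outcomes may depend on it. A task is \emph{binary} if $f$ takes values in $\{0,1\}$. We know a family $\Fs$ of tasks, but not which of them will be needed.

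A \emph{representation} $R$ consists of a randomized encoder, which maps $(X,G)$ to features $Z$ in any measurable space $\Zs$, and a predictor $h_f:\Zs\to\{0,1\}$ for each task. A downstream \emph{model} is a function $c:\Zs\to[0,1]$, the probability of a positive decision. The \emph{gap} of a model and the \emph{error} on a task are
\[
  \Delta(c) := \bigl|\E[c(Z)\mid G=a]-\E[c(Z)\mid G=b]\bigr|,
  \qquad
  \err_f := \tfrac12\sum_g \Pr[h_f(Z)\ne Y_f\mid G=g].
\]
Each model is thus a fairness criterion. The supremum of $\Delta(c)$ over all models is the total variation distance between the groups' distributions of $Z$. When it is zero, the features satisfy \emph{independence}, and we call them exactly fair.

Tasks compete, since features that favor one may hurt another. We express priorities by target errors $r_f\in[0,1]$, and define
\begin{equation}
  L(R) := \sup_{f\in\Fs}\,(\err_f-r_f),
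  \qquad
  L^\star := \inf\{L(R): R \text{ is exactly fair}\}.
  \label{eq:loss}
\end{equation}
With $r_f=0$, the loss $L$ is the error on the worst task. If the $r_f$ are the errors of some exactly fair representation, then $L^\star\le0$, so approaching $L^\star$ means matching that representation on every task. The infimum ranges over all encoders, including those designed with full knowledge of the population.

\subsection{Two Dimensions of a Family of Tasks}

Let $d$ be the pseudo-dimension of $\Fs$. This is the largest number of records $x_i$ and thresholds $t_i$ for which the vector $(\Ind[f(x_i)>t_i])_i$ takes every possible value as $f$ varies. Let $D$ be the same quantity with tasks and records exchanged. We round both up to $1$ if they are zero. For binary tasks, $d$ is the VC dimension and $D$ is the \emph{dual VC dimension}, the largest number of tasks whose outcomes occur in every combination. They satisfy $d<2^{D+1}$ and $D<2^{d+1}$ \citep{assouad1983}. Halfspaces on $k$ inputs have $d=k+1$ and $D=k$. Logistic models on $k$ inputs have $d,D\le k+1$.

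\subsection{Downstream Users as Critics}
\label{sec:critics}

A \emph{learner} draws at most $n$ samples and outputs a representation. A \emph{critic} is a downstream training procedure. It receives the representation, all the data that the learner drew, and $m$ fresh samples, and it outputs a model. It may be randomized, and we place no limit on its running time or on the complexity of its model.

A \emph{panel} is a list of at most $2^s$ critics, run on the same $m$ samples. Write $\Ms$ for the set of their models. The learner knows the panel, and the user may deploy its least fair model. For instance, one panel contains every program shorter than $s$ bits, run under any fixed time limit. Thus $s$ measures the training code and not the trained model. Without a limit on $s$, some critic would have the population written into its code, and $\Ms$ would in effect contain all models. We treat that case too.

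A learner is \emph{$\eps$-fair} and \emph{$\alpha$-optimal} if, respectively,
\begin{equation}
  \E \sup_{c\in\Ms}\Delta(c)\;\le\;\eps
  \qquad\text{and}\qquad
  \E\,\bigl(L(R)-L^\star\bigr)_+\;\le\;\alpha
  \label{eq:goal}
\end{equation}
on every population. Gaps and errors are computed on the population, with the representation and models held fixed. The outer expectations are over the samples and the coins of the learner and critics.

\subsection{Related Work}

\citet{feldman2015} and \citet{calmon2017} repair a given distribution by transport and by convex programming. \citet{lechner2021} and \citet{smola2026} prove limits on what features can achieve even when the distribution is known. We take those limits as the benchmark and ask what it costs to reach them from data. \citet{gitiaux2021}, \citet{jovanovic2023} and \citet{luo2023} give finite-sample fairness guarantees for particular kinds of encoders. \citet{oneto2019} give learning bounds for low-rank fair representations, and \citet{kaleem2026} proves a lower bound for linear concept erasure. To our knowledge, no earlier result competes with all exactly fair encoders from polynomially many samples, or determines how the learner's sample size must scale with the user's.

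Our upper bound builds on known ideas. Reweighting a guessed distribution until no test rejects it is the method of \citet{trevisan2009} and \citet{hardt2010}. \citet{dwork2021} let the tests inspect the object being learned, and \citet{gopalan2023} derive loss guarantees from indistinguishability. \citet{kearns2018} train a fair classifier in a game against an auditor. Closest to Theorem~\ref{thm:debate}, \citet{bousquet2020} bound the length of a game between a generator and a discriminator by the dual Littlestone dimension of the discriminator's class. Our opponent's class is unrestricted, and the dimension that appears is that of the tasks.

The role of the dual VC dimension in compression is also known. \citet{hu2026} show that it governs the number of bits in features that serve a whole family of tasks, without a fairness requirement; see also \citet{kremer1999}. Our compression step (Lemma~\ref{lem:prototypes}) is a version of this fact, proved by reweighting in the manner of \citet{chazelle1989}. Our lower bound borrows the pairing of a Gaussian vector with its Hadamard transform from the Forrelation problem \citep{aaronson2010}.

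\section{The Possibility of Fair Feature Learning}
\label{sec:upper}

\subsection{The Debate Ends}
\label{sec:debate}

We begin with the first question of the introduction. A \emph{debate} has $T$ rounds. In round $t$, the learner proposes a representation $R_t$, and an opponent replies with a nonempty set $\Ms_t$ of at most $2^s$ models. The opponent may know the population and everything that has happened so far. The result of the debate is the pair $(R,\Ms)=(R_t,\Ms_t)$ at a uniformly random round $t$.

\begin{theorem}[The debate ends]
\label{thm:debate}
Let $d,D<\infty$ and $0<\eps\le\alpha\le1/2$. For a sufficiently large absolute constant $C$, set
\begin{equation}
  T := \Bigl\lceil \frac{C D\log(2/\alpha)}{\eps^2}\Bigr\rceil,
  \qquad
  \ell := \Bigl\lceil C\Bigl(\frac{s+1}{\eps^2}+\frac{d\log(2/\alpha)}{\alpha^2}\Bigr)\Bigr\rceil .
  \label{eq:parameters}
\end{equation}
For all targets $(r_f)$, there is a learner that uses $(T+1)\ell$ samples and is $\eps$-fair and $\alpha$-optimal in a debate of $T$ rounds with any opponent.
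\end{theorem}

\begin{proof}[Proof sketch]
The learner first rounds each record to a random prototype, in a way that changes every task very little. The distribution of prototypes is too large to estimate, so the learner keeps a guess $w$ of it. Each round has three steps.
\begin{enumerate}[label=(\arabic*), leftmargin=2em, itemsep=1pt, topsep=2pt]
  \item Propose the best exactly fair features for the guess. Call their loss under the guess $U(w)$.
  \item Compare the guess with $\ell$ new samples on three kinds of tests: the opponent's models, the errors on the tasks, and a subgradient of $U$ at $w$.
  \item Reweight the guess along the test on which it is most wrong.
\end{enumerate}
If the guess passes the first two kinds of tests, the features perform on the population as they do on the guess. They could still be poor, since the guess could be a population on which fairness is costly. The third test rules this out. The function $U$ is convex, so this single test compares the guess with all encoders for the true population at once. Finally, a violation of size $\eta$ lowers the relative entropy from the truth to the guess by about $\eta^2$, and this entropy starts at $O(D\log(2/\alpha))$ (Appendix~\ref{app:upper}).
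\end{proof}

\paragraph{Implications.}
Let the opponent name the least fair model in every round. Then the resulting features are $\eps$-fair in total variation, that is, for all criteria, although only $T$ were ever raised. This is consistent with the Pok\'emon theorem. A violated criterion may always exist, but the learner can force the violations to become small while giving up almost no accuracy beyond what exact fairness requires.

\subsection{Users with Finitely Many Samples}
\label{sec:users}

Real users do not report the violations they find, and they arrive after the features are published. \emph{Can the learner hold the debate on its own?} It can, at the price of supplying its opponents with data.

\begin{theorem}[Learning fair features]
\label{thm:learn}
In the setting of Theorem~\ref{thm:debate}:
\begin{enumerate}[label=(\roman*), leftmargin=2em, itemsep=1pt, topsep=2pt]
  \item For every panel of at most $2^s$ critics with $m$ samples, there is an $\eps$-fair and $\alpha$-optimal learner with
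  \[
    n\;\le\;\frac{CD\log(2/\alpha)}{\eps^2}\Bigl(m+\frac{s+1}{\eps^2}+\frac{d\log(2/\alpha)}{\alpha^2}\Bigr).
  \]
  \item When $\Ms$ is the set of all models, there is such a learner with $n\le d\,(2/\alpha)^{CD}/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (i), the learner plays the opponent by running the panel on $m$ new samples in each round. It stops at a random round and publishes its proposal. The real user then stands exactly where the next simulated opponent would have stood. For (ii), it estimates the whole distribution of prototypes (Appendix~\ref{app:assembly}).
\end{proof}

\paragraph{Implications.}
Part (i) is polynomial in every parameter. It does not depend on the capacity of the downstream model, which may be a very large network or may memorize its training set. For fixed $\alpha$, the bound is $O(mD/\eps^2)$ as soon as $m\ge d+(s+1)/\eps^2$. This threshold is roughly what the user needs anyway, to learn a task and to measure the gaps of the panel's models.

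\section{The Impossibility of Learning from Less Data}
\label{sec:lower}

\subsection{A Critic That No Encoder Escapes}

Our learner looks wasteful, since it spends $m$ new samples on each of $D/\eps^2$ rounds. \emph{Could it reuse them, or keep its encoder secret, and manage with about as much data as the user?} It could not, and neither could any other learner.

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $\alpha_0,\gamma\in(0,1/2)$ and $D_0$ with the following property. Let $\Fs$ be any family of binary tasks whose dual VC dimension is at least $D$, where $D\ge D_0$. There are targets $(r_f)$ such that, for all $m\ge1$ and $1\le n\le2^{\gamma D}$, there is one critic with $m$ samples against which every $\alpha_0$-optimal learner with $n$ samples has
\begin{equation}
  \E\,\Delta(c)\;\ge\;\gamma\,\min\Bigl\{1,\sqrt{\frac{mD}{n}}\Bigr\}
  \label{eq:lower}
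\end{equation}
on some population. The critic uses neither the encoder nor the learner's data. Given the outcomes of $D$ tasks on its samples and the predictions $h_f(Z)$ for these tasks, its model can be evaluated with $\mathrm{poly}(m,n,D)$ elementary operations.
\end{theorem}

\begin{proof}[Proof sketch]
Draw a Gaussian matrix $\theta$ with $k\approx n$ rows and $B\approx D/2$ columns, and let $\mu$ be its Hadamard transform. A record holds a row index and $B$ bits. Half the individuals are \emph{clues}, whose bits lean toward a row of $\theta$ in both groups. The others are \emph{subjects}, whose bits lean toward a row of $\mu$ in group $a$ and are uniform in group $b$.

An encoder that knows $\mu$ can remove the lean cheaply, by flipping only bits that agree with it. The learner has seen too few bits to know much of $\mu$. Its encoder can neither add the lean to group $b$ nor, within the target errors, remove it from group $a$.

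The critic has seen even less. But the Hadamard transform spreads each row of $\theta$ over all rows of $\mu$, so every clue is correlated with every subject in group $a$, by about $1/\sqrt k$ in each of the $B$ bits. Pooling these $mB$ faint hints produces a gap of order $\sqrt{mB/k}$. We show that this holds simultaneously for every output the encoder might choose, so the encoder cannot steer around it (Appendix~\ref{app:lower}).
\end{proof}

\paragraph{Implications.}
Having more data than the user is not enough. A user with a $1/D$ fraction of the learner's data can obtain a constant gap. On these populations, a failure of the kind reported by \citet{elazar2018} cannot be cured by a better architecture or optimizer.

\subsection{The Sample Complexity}

Fix $\alpha\in(0,\alpha_0]$ and let $0<\eps<\min\{\alpha,\gamma\}$. Let $n^\star$ be the least $n\ge1$ such that an $\eps$-fair and $\alpha$-optimal learner with $n$ samples exists for all targets and all panels of at most $2^s$ critics with $m$ samples. Below, $C_\alpha$ depends only on $\alpha$.

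\begin{corollary}[Sample complexity of fair feature learning]
\label{cor:complexity}
Let $\Fs$ be a family of binary tasks.
\begin{enumerate}[label=(\roman*), leftmargin=2em, itemsep=1pt, topsep=2pt]
  \item If $D_0\le D<\infty$ and $d+(s+1)/\eps^2\le m\le\eps^2\,2^{\gamma D}/D$, then
  \[
    \gamma^2\,\frac{mD}{\eps^2}\;\le\;n^\star\;\le\;C_\alpha\,\frac{mD}{\eps^2}.
  \]
  \item If $D_0\le D<\infty$ and $\Ms$ is the set of all models, the least sufficient sample size lies between $2^{\gamma D}$ and $2^{C_\alpha D}/\eps^2$.
  \item For all $m\ge1$ and $s\ge0$, $n^\star$ is finite if and only if $\Fs$ has finite VC dimension.
\end{enumerate}
\end{corollary}

The length of the debate is optimal as well, since a shorter debate would give a learner that needs less data.

\begin{corollary}[Length of the debate]
\label{cor:length}
In the setting of Theorem~\ref{thm:lower}, let $\eps<\gamma$ and $2(n+T)\le2^{\gamma D}$. If a learner with $n$ samples is $\eps$-fair and $\alpha_0$-optimal in debates of $T$ rounds with every opponent who names one model per round, then $T\ge\gamma^2D/(2\eps^2)$.
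\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}.

\paragraph{Implications.}
The families for which fair features can be learned are those for which a single classifier can be learned. The cost, however, is set by $D$ in place of $d$. It grows linearly in the user's sample size until it is exponential in $D$, and exponentially many samples protect against everyone.

\section{The Frontier for a Family of Tasks}
\label{sec:frontier}

Independence is one of several notions of fairness. \emph{Separation} asks for equal error rates, so it changes from task to task. When base rates differ, features with both properties carry no predictive signal \citep{smola2026}, and separation for several tasks can be incompatible with accuracy \citep{lechner2021}. A designer must therefore accept some violations. \emph{Can we learn the best compromise for a whole family of tasks?}

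The separation gap of a model on task $f$ is
\[
  \Delta_f(c):=\max_{y\in\{0,1\}}\bigl|\E[c(Z)\mid Y_f=y,G=a]-\E[c(Z)\mid Y_f=y,G=b]\bigr|.
\]
The designer chooses a budget $\beta\ge0$ for independence and, for each task, a target error $r_f$ and a budget $\rho_f\in[0,\infty]$ for separation. Tasks with $\rho_f=\infty$ have no separation requirement. For the others, we assume that the base rates $p_{f,g}:=\E[f(X)\mid G=g]$ lie in $[\tau,1-\tau]$, for a known $\tau\in(0,1/2]$. Extend~\eqref{eq:loss} by
\begin{align*}
  L(R;\Ms)&:=\sup_{f\in\Fs}\,\max\Bigl\{\err_f-r_f,\ \sup_{c\in\Ms}\Delta_f(c)-\rho_f\Bigr\},\\
  L^\star&:=\inf\bigl\{L(R;\text{all models}) : \Delta(c)\le\beta\text{ for all models }c\bigr\}.
\end{align*}
If some features meet every target and budget, then $L^\star\le0$.

\begin{theorem}[The frontier is attained]
\label{thm:frontier}
In each of the settings of Theorems~\ref{thm:debate} and~\ref{thm:learn}, with the same numbers of rounds and samples, there is a learner with
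\[
  \E\,\Bigl(\sup_{c\in\Ms}\Delta(c)-\beta\Bigr)_+\le\eps
  \qquad\text{and}\qquad
  \E\,\bigl(L(R;\Ms)-L^\star\bigr)_+\le\frac{\alpha}{2\tau}
\]
on every population that satisfies the assumption on base rates.
\end{theorem}

\begin{proof}[Proof sketch]
Estimate the base rates once and hold them fixed. Every gap and every error is then a convex function of the joint distribution of prototypes and features. The best loss is again convex in the guess, and the same debate applies (Appendix~\ref{app:upper}).
\end{proof}

\paragraph{Implications.}
This gives an algorithmic answer to the question of \citet{smola2026}. Up to any tolerance, the best features for a family with finite $d$ and $D$ come from rounding to prototypes and solving the finite-dimensional convex program~\eqref{eq:program}. The impossibility theorems restrict where the frontier lies. Every point that they leave available can be learned.

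\section{Discussion}
\label{sec:discussion}

\paragraph{Scope and open problems.}
Our encoders use the group, the population does not shift, and the guarantees hold in expectation. The learner stores exponentially many prototypes, and it is open which natural populations allow an efficient one. We have not determined the sample complexity for $m$ below the threshold of Corollary~\ref{cor:complexity}, its exact dependence on $\alpha$, or the constant in the exponent at which it stops growing. The constants in the lower bound are small and have not been optimized. Our hardest critic trains on raw records. A user who only ever sees the outputs of a secret encoder is weaker, and may be cheaper to defend against.

\paragraph{Fairness as an advantage in data.}
For rich families of tasks, features that are accurate and fair for every conceivable model take exponentially many samples in the worst case. A claim that features are fair should therefore say against whom. Our results identify a workable unit for such claims, the number of records that the user holds. Protection costs about $D/\eps^2$ records for each of them. A curator who cannot afford this can narrow the family of tasks, which lowers $D$, or accept less accurate features.

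\appendix

\section{Tools in Brief}
\label{app:tools}

This appendix states the standard results that the proofs use. Logarithms are natural.

\paragraph{Nets.}
Let a class of $[0,1]$-valued functions have pseudo-dimension at most $k$, and let $0<\delta\le1$. For every distribution $Q$, a subset that is $\delta$-separated in $L^1(Q)$ has at most
\begin{equation}
  N_\delta(k):=e(k+1)(2e/\delta)^k
  \label{eq:haussler}
\end{equation}
elements \citep{haussler1995}. A maximal such subset is a \emph{$\delta$-net}: every member of the class is within $\delta$ of it. Hence $\Fs$ and $\{|f-f'|:f,f'\in\Fs\}$ have $L^2(Q)$ covering numbers at most $(C/\delta)^{Cd}$ for every $Q$. By symmetrization and Dudley's inequality \citep[Chapter~8]{vershynin2018}, the largest difference between an empirical mean on $n$ samples and the true mean, over either class, has expectation at most $C\sqrt{d/n}$.

\paragraph{Exponential weights.}
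Given $N$ experts and $J$ rounds, the exponential weights algorithm chooses distributions $\lambda_j$ from the past gains alone. For any gain vectors $\Gamma_j\in[0,1]^N$, it satisfies $\max_i\sum_j\Gamma_j(i)\le\sum_j\inner{\lambda_j}{\Gamma_j}+\sqrt{(J/2)\log N}$ \citep[Theorem~2.2]{cesabianchi2006}.

\paragraph{Sub-Gaussian variables.}
A variable $S$ is $\varsigma$-sub-Gaussian if $\E e^{\lambda S}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$. By Hoeffding's lemma, a centered variable in an interval of length $2\varsigma$ has this property. Any $N$ such variables satisfy $\E\max_iS_i\le\varsigma\sqrt{2\log N}$ and $\E\max_iS_i^2\le C\varsigma^2\log(2N)$. If $F(\Theta,v)$ is $\varsigma$-sub-Gaussian for each fixed $v$, then for every random $\hat V$,
\begin{equation}
  |\E F(\Theta,\hat V)|\le\varsigma\sqrt{2\MI(\Theta;\hat V)},
  \label{eq:information}
\end{equation}
where $\MI$ is mutual information \citep[Lemma~1]{xu2017}.

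\paragraph{Sub-exponential variables.}
Let $\|S\|_{\psi_1}:=\inf\{K>0:\E e^{|S|/K}\le2\}$ and $\|S\|_2:=(\E S^2)^{1/2}$. Conditional expectation does not increase $\|\cdot\|_{\psi_1}$, centering at most doubles it, and a $\varsigma$-sub-Gaussian $S$ has $\|S^2\|_{\psi_1}\le C\varsigma^2$. Bernstein's inequality says that a sum $S$ of $k$ independent centered variables with $\psi_1$ norms at most $K$ satisfies $\Pr[|S|>CK(\sqrt{kx}+x)]\le2e^{-x}$ for all $x>0$ \citep[Theorem~2.8.1]{vershynin2018}. In particular, $\|S\|_{\psi_1}\le CK\sqrt k$. If $1\le B\le k$, then for any collection of at most $e^B$ such sums, a union bound with $x=\lambda B$ and integration over $\lambda\ge2$ give
\begin{equation}
  \bigl\|\max_i|S_i|/k\bigr\|_2\le CK\sqrt{B/k}.
  \label{eq:maximal}
\end{equation}

\section{Proofs for Sections~\ref{sec:upper} and~\ref{sec:frontier}}
\label{app:upper}

We prove Theorem~\ref{thm:frontier}. Theorems~\ref{thm:debate} and~\ref{thm:learn} are its special case $\beta=0$, $\rho_f=\infty$ and $\tau=1/2$. Expressions that involve base rates or separation range only over tasks with $\rho_f<\infty$. We write $\E_g$ for expectation over a new individual from group $g$ and the randomness used to round and encode it, with everything the learner has computed held fixed.

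\subsection{Rounding to Prototypes}

Let $\delta:=\alpha/128$, and write $N(k):=N_\delta(k)$ for the bound~\eqref{eq:haussler}. Then $\log N(k)\le Ck\log(2/\alpha)$ for $k\ge1$.

\begin{lemma}[Prototypes]
\label{lem:prototypes}
From $Cd\log(2/\alpha)/\alpha^2$ samples, one can construct a map $f\mapsto\bar f$ from $\Fs$ to a finite set $\Fs_0\subseteq\Fs$, a randomized map $q$ from $\Xs$ to a finite set $\Xs_0\subseteq\Xs$, a positive distribution $u$ on $\Xs_0$, and estimates $\hat p_{f,g}\in[\tau,1-\tau]$, such that:
\begin{enumerate}[label=(\roman*), leftmargin=2em, itemsep=1pt, topsep=2pt]
  \item $|\Fs_0|\le N(d)$ and $|\Xs_0|\le d\,(2/\alpha)^{CD}$.
  \item The distribution $\pi_g$ of $q(X)$ in group $g$ has $\KL(\pi_g\|u)\le\log N(D)$.
  \item The quantity $\xi:=\sup_{f,g}\E_g|f(X)-\bar f(q(X))|+\sup_{f,g}|\hat p_{f,g}-p_{f,g}|$ has $\E\xi\le\alpha/16$.
\end{enumerate}
\end{lemma}

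\begin{proof}
\emph{Finitely many tasks suffice.} Draw $\lceil Cd/\delta^2\rceil$ samples, with empirical distributions $\hat P_a$ and $\hat P_b$. Let $\Fs_0$ be a $\delta$-net of $\Fs$ in $L^1(\frac12(\hat P_a+\hat P_b))$, and let $\bar f$ be a nearest element to $f$. Their distance under each $\hat P_g$ is at most $2\delta$. By uniform convergence, $\E\sup_{f,g}\E_g|f(X)-\bar f(X)|\le3\delta$. Let $\hat p_{f,g}$ be the mean of $f$ under $\hat P_g$, clipped to $[\tau,1-\tau]$. Clipping does not increase the error, so $\E\sup_{f,g}|\hat p_{f,g}-p_{f,g}|\le\delta$. If no task has a separation requirement, this term is zero.

\emph{A rounding for each weighting of the tasks.} Run exponential weights on $\Fs_0$ for $J:=\lceil2\log N(d)/\delta^2\rceil$ rounds. In round $j$, measure the distance between records by $\sum_{f\in\Fs_0}\lambda_j(f)\,|f(x)-f(x')|$. Viewed as functions of the task, records form a class of pseudo-dimension at most $D$. So $\Xs$ has a $\delta$-net $\Xs_j$ with at most $N(D)$ elements. Let $q_j$ map each record to a nearest element of $\Xs_j$. Draw a new sample $(X_{j,a},X_{j,b})$ and use the gains
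\[
  \Gamma_j(f):=\tfrac12\sum_g|f(X_{j,g})-f(q_j(X_{j,g}))|.
\]
The net guarantees $\inner{\lambda_j}{\Gamma_j}\le\delta$. Hence $\max_f\frac1J\sum_j\Gamma_j(f)\le\delta+\sqrt{\log N(d)/(2J)}\le3\delta/2$.

\emph{Their mixture preserves every task.} Let $q$ apply $q_j$ for a uniformly random $j$. The conditional mean of $\Gamma_j(f)$ given the past is $\frac12\sum_g\E_g|f(X)-f(q_j(X))|$. By Hoeffding's lemma, applied round by round, the average over $j$ of this mean minus $\Gamma_j(f)$ is $1/(2\sqrt J)$-sub-Gaussian given $\Fs_0$. Its maximum over $f\in\Fs_0$ has expectation at most $\delta/2$. Therefore
\[
  \E\max_{f\in\Fs_0,\,g}\E_g|f(X)-f(q(X))|\le2\,(3\delta/2+\delta/2)=4\delta.
\]
Altogether $\E\xi\le3\delta+\delta+4\delta=\alpha/16$, which proves (iii).

Let $\Xs_0$ be the union of $\Xs_1,\dots,\Xs_J$. Then $|\Xs_0|\le JN(D)$, which gives (i). Let $u$ be the average of the uniform distributions on $\Xs_1,\dots,\Xs_J$. Then $\pi_g(x)\le\frac1J\sum_j\Ind[x\in\Xs_j]\le N(D)\,u(x)$, which gives (ii).
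\end{proof}

\subsection{The Best Features for a Guess}

Fix the objects of Lemma~\ref{lem:prototypes}. Our features list one prediction for each task in $\Fs_0$, so they lie in $\Zs_0:=\{0,1\}^{\Fs_0}$, and $h_f(z):=z_{\bar f}$. For a number or function $p$ with values in $[0,1]$, write $p^{(1)}:=p$ and $p^{(0)}:=1-p$. For a pair $\nu=(\nu_a,\nu_b)$ of distributions on $\Xs_0\times\Zs_0$ and a model $c$ on $\Zs_0$, define
\begin{align*}
  E_f(\nu)&:=\tfrac12\sum_g\E_{\nu_g}|z_{\bar f}-\bar f(x)|,\\
  S_{f,c}(\nu)&:=\max_y\biggl|\frac{\E_{\nu_a}[c(z)\bar f^{(y)}(x)]}{\hat p^{(y)}_{f,a}}-\frac{\E_{\nu_b}[c(z)\bar f^{(y)}(x)]}{\hat p^{(y)}_{f,b}}\biggr|,\\
  \Psi(\nu)&:=\sup_f\,\max\Bigl\{E_f(\nu)-r_f,\ \sup_cS_{f,c}(\nu)-\rho_f\Bigr\}.
\end{align*}
These are the error, the separation gap and the loss after rounding. A \emph{guess} is a pair $w=(w_a,w_b)$ of distributions on $\Xs_0$. With $\nu_g^X$ and $\nu_g^Z$ denoting marginals, its value is
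\begin{equation}
  U(w):=\min\bigl\{\Psi(\nu):\ \nu_a^X=w_a,\ \nu_b^X=w_b,\ \TV(\nu_a^Z,\nu_b^Z)\le\beta\bigr\}.
  \label{eq:program}
\end{equation}
The function $\Psi$ is a bounded supremum of affine functions, and $|\Psi(\nu)-\Psi(\nu')|\le\tau^{-1}\sum_g\TV(\nu_g,\nu_g')$. The feasible set is compact and contains the pairs with constant $z$. So the minimum is attained.

\begin{lemma}[One test per group checks optimality]
\label{lem:subgradient}
For every guess $w$, there are functions $\psi_a,\psi_b:\Xs_0\to[-1,1]$ such that, for every guess $w'$,
\[
  U(w)\le U(w')+\frac1{2\tau}\sum_g\inner{\psi_g}{w_g-w_g'}.
\]
\end{lemma}

\begin{proof}
The objective in~\eqref{eq:program} is convex and the constraints are jointly convex in $(w,\nu)$, so $U$ is convex.

Let $\nu$ be optimal for $w$. Draw $(x,z)\sim\nu_g$, and draw $x'\sim w'_g$ given $x$ by a maximal coupling. Let $\nu_g'$ be the law of $(x',z)$. The marginals of $z$ are unchanged, so $\nu'$ is feasible for $w'$. Also $\TV(\nu_g,\nu_g')\le\frac12\|w_g-w_g'\|_1$. By symmetry, $|U(w)-U(w')|\le\|w-w'\|_1/(2\tau)$.

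The function $w'\mapsto\min_w\{U(w)+\|w-w'\|_1/(2\tau)\}$ extends $U$ to a convex function on $\R^{\Xs_0}\times\R^{\Xs_0}$ with the same Lipschitz constant. It has a subgradient at every point, with entries at most $1/(2\tau)$ in absolute value. Take $(\psi_a,\psi_b)$ to be $2\tau$ times a subgradient at $w$.
\end{proof}

Next we relate the rounded quantities to the true ones. For any representation,
\[
  \err_f=\tfrac12\sum_g\E_g|h_f(Z)-f(X)|,
  \qquad
  \E[c(Z)\mid Y_f=y,G=g]=\E_g[c(Z)f^{(y)}(X)]\big/p_{f,g}^{(y)}.
\]
Let $X'=q(X)$, where $Z$ may depend on the randomness of $q$. Then
\begin{equation}
\begin{aligned}
  \Bigl|\err_f-\tfrac12\sum_g\E_g|h_f(Z)-\bar f(X')|\Bigr|&\le\xi,\\
  \Bigl|\E[c(Z)\mid Y_f=y,G=g]-\E_g[c(Z)\bar f^{(y)}(X')]\big/\hat p_{f,g}^{(y)}\Bigr|&\le\xi/\tau.
\end{aligned}
\label{eq:compare}
\end{equation}
The first line is the triangle inequality. In the second, the true ratio is at most $1$, so changing its denominator costs at most $|\hat p_{f,g}-p_{f,g}|/\tau$. Changing its numerator then costs at most $\E_g|f(X)-\bar f(X')|/\tau$.

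\begin{lemma}[Rounding loses little]
\label{lem:benchmark}
$U(\pi)\le L^\star+2\xi/\tau$, where $\pi=(\pi_a,\pi_b)$.
\end{lemma}

\begin{proof}
Let $R$ be any representation with $\Delta(c)\le\beta$ for all $c$. Draw its features $Z$ and $X'=q(X)$ independently given $(X,G)$. For each $\bar f\in\Fs_0$, let $h'_{\bar f}:\Zs\to\{0,1\}$ be a Bayes predictor, minimizing $\sum_g\E_g|h(Z)-\bar f(X')|$. Put $Z':=(h'_{\bar f}(Z))_{\bar f}\in\Zs_0$, and let $\nu_g$ be the law of $(X',Z')$ in group $g$.

Every model of $Z'$ is a model of $Z$. So $\nu$ is feasible for $\pi$, and~\eqref{eq:compare} shows that $\sup_cS_{f,c}(\nu)$ exceeds the largest separation gap of $R$ on $f$ by at most $2\xi/\tau$. Since $h'_{\bar f}$ does at least as well as $h_f$, \eqref{eq:compare} also gives $E_f(\nu)\le\err_f+\xi$. Hence $U(\pi)\le L(R;\text{all models})+2\xi/\tau$. Take the infimum over $R$.
\end{proof}

\subsection{From the Guess to the Population}

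For a guess $w$, let $\nu$ solve~\eqref{eq:program}. The representation $R_w$ encodes an individual $(X,g)$ by drawing $Z\sim\nu_g(\,\cdot\mid q(X))$. Where $w_g(x)=0$, this conditional distribution is chosen arbitrarily. For $\chi:\Xs_0\times\Zs_0\to[0,1]$, write $\chi_g(x):=\sum_z\nu_g(z\mid x)\,\chi(x,z)$.

A \emph{test} is a pair $(g,\varphi)$ with $\varphi:\Xs_0\to[-1,1]$, and its \emph{violation} is $\inner{\varphi}{\pi_g-w_g}$. Given a set $\Ms$ of models, we use the following tests in each group $g$:
\begin{enumerate}[label=(T\arabic*), leftmargin=3em, itemsep=1pt, topsep=2pt]
  \item $\chi_g$, for $\chi(x,z)=c(z)$ with $c\in\Ms$;
  \item $(\eps/\alpha)\,\chi_g$, for $\chi(x,z)=|z_{\bar f}-\bar f(x)|$ and for $\chi(x,z)=c(z)\bar f^{(y)}(x)$, with $\bar f\in\Fs_0$, $c\in\Ms$ and $y\in\{0,1\}$;
  \item $(\eps/\alpha)\,\psi_g$, with $\psi_g$ from Lemma~\ref{lem:subgradient}.
\end{enumerate}
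The learner can write down these functions without knowing the population.

\begin{lemma}[Passing the tests is enough]
\label{lem:transfer}
If every test has violation at most $\eta$ in absolute value, then $R_w$ satisfies
\[
  \sup_{c\in\Ms}\Delta(c)\le\beta+2\eta,
  \qquad
  L(R_w;\Ms)\le L^\star+\frac{3(\alpha/\eps)\,\eta+4\xi}{\tau}.
\]
\end{lemma}

\begin{proof}
The true law of $(q(X),Z)$ in group $g$ is $\tilde\nu_g(x,z):=\pi_g(x)\,\nu_g(z\mid x)$. Thus $\E_{\tilde\nu_g}\chi-\E_{\nu_g}\chi=\inner{\chi_g}{\pi_g-w_g}$. Under $\nu$, every model has gap at most $\beta$, so (T1) gives the first claim.

Let $\eta':=(\alpha/\eps)\,\eta$. By (T2), $E_f(\tilde\nu)\le E_f(\nu)+\eta'$, and $S_{f,c}(\tilde\nu)\le S_{f,c}(\nu)+2\eta'/\tau$ for $c\in\Ms$. With~\eqref{eq:compare}, this gives $L(R_w;\Ms)\le U(w)+2(\eta'+\xi)/\tau$. By (T3) and Lemma~\ref{lem:subgradient}, $U(w)\le U(\pi)+\eta'/\tau$. Lemma~\ref{lem:benchmark} completes the proof.
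\end{proof}

\subsection{Proofs of Theorems~\ref{thm:debate}, \ref{thm:learn} and~\ref{thm:frontier}}
\label{app:assembly}

\paragraph{The debate.}
The learner spends at most $\ell$ samples on Lemma~\ref{lem:prototypes} and starts from $w^1:=(u,u)$. In round $t$, it proposes $R_{w^t}$, receives $\Ms_t$ and forms the tests (T1)--(T3). It then draws $\ell$ new samples, rounds them independently with $q$, and estimates each violation by replacing $\pi_g$ with the empirical distribution. Let $(g,\varphi)$ be a test whose estimate $\hat v_t$ is largest in absolute value. The learner sets
\[
  w_g^{t+1}(x)\;\propto\;w_g^t(x)\,e^{\hat v_t\varphi(x)}
\]
and keeps its guess for the other group.

Let $v_t$ be the true violation of the chosen test. Let $\eta_t$ be the largest absolute violation in round $t$, and $e_t$ the largest estimation error, so that $\eta_t\le|v_t|+2e_t$. By Hoeffding's lemma,
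\[
  \KL(\pi_g\|w_g^t)-\KL(\pi_g\|w_g^{t+1})
  =\hat v_t\inner{\varphi}{\pi_g}-\log\inner{e^{\hat v_t\varphi}}{w_g^t}
  \ge\hat v_tv_t-\tfrac12\hat v_t^2
  \ge\tfrac12(v_t^2-e_t^2).
\]
The sum of the two groups' relative entropies starts at no more than $2\log N(D)$ and is never negative. Hence $\sum_tv_t^2\le4\log N(D)+\sum_te_t^2$. Since $\eta_t^2\le2v_t^2+8e_t^2$,
\begin{equation}
  \sum_{t=1}^T\eta_t^2\;\le\;8\log N(D)+10\sum_{t=1}^Te_t^2.
  \label{eq:budget}
\end{equation}

The tests of a round are fixed before its samples are drawn. There are at most $2^{s+1}$ tests of type (T1). There are at most $2^{s+3}N(d)$ others, each bounded by $\eps/\alpha\le1$. The sub-Gaussian maximal inequality gives
\[
  \E e_t^2\le\frac C\ell\Bigl(s+1+\frac{\eps^2}{\alpha^2}\,d\log(2/\alpha)\Bigr).
\]
For a sufficiently large constant in~\eqref{eq:parameters}, inequality~\eqref{eq:budget} therefore gives $\E\eta_t\le\eps/12$ at a uniformly random round. By Lemma~\ref{lem:transfer} and $\E\xi\le\alpha/16$, the two expectations in Theorem~\ref{thm:frontier} are at most $\eps/6$ and $(\alpha/4+\alpha/4)/\tau$.

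\paragraph{A panel of critics.}
Consider the following opponent. In round $t$, it draws $m$ new samples and runs the panel on them, with the representation $R_t$ and with all data drawn so far, by either side, as the learner's data. The learner of Theorem~\ref{thm:learn}(i) picks $t\in\{1,\dots,T\}$ uniformly, simulates both sides of this debate until $R_t$ has been proposed, and outputs $R_t$. It uses at most $(T+1)(m+\ell)$ samples. The real panel receives inputs with the same joint law as the simulated panel of round $t$. The guarantee of the debate therefore applies.

\paragraph{All models.}
After Lemma~\ref{lem:prototypes}, draw $n':=\lceil576\,|\Xs_0|/\eps^2\rceil$ samples, round them, and let $w$ be the pair of empirical distributions. Output $R_w$. Every test has violation at most $\eta:=\sum_g\|\pi_g-w_g\|_1$ in absolute value. By the Cauchy--Schwarz inequality, $\E\eta\le2\sqrt{|\Xs_0|/n'}\le\eps/12$. Apply Lemma~\ref{lem:transfer} with $\Ms$ the set of all models. \hfill$\square$

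\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

We construct a random population and a critic. We then show that the critic measures how strongly the features lean toward a hidden matrix, and that accurate features lean toward it more in group $a$ than in group $b$. The constants $\kappa\in(0,1]$, $\alpha_0$ and $C_1\ge1$ are chosen at the end, and the constants $C$ do not depend on them.

\subsection{The Population and the Critic}

\paragraph{Parameters.}
Let $B:=\lfloor D/2\rfloor$. Choose $2B$ tasks whose outcomes occur in every combination, and one record for each combination. Writing outcomes and predictions as signs, we identify these records with $\{\pm1\}^{2B}$ and the tasks with the coordinates. We call the first $B$ coordinates the \emph{address} and the last $B$ the \emph{payload}.

The critic may ignore samples. So we may assume $m\le\lceil n/B\rceil$, which does not change $\min\{1,mB/n\}$. Let $k$ be the least power of two with
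\[
  k\ge\max\{C_1n,\ mB\}.
\]
Then $2k\le4(C_1n+B)$. For small $\gamma$ and large $D_0$, the assumption $n\le2^{\gamma D}$ gives $2k\le e^{B/8}$.

By Hoeffding's inequality, a Hamming ball of radius $B/4$ contains at most an $e^{-B/8}$ fraction of $\{\pm1\}^B$. Choosing greedily, we find $2k$ addresses at pairwise distance at least $B/4$. Name them ``clue $i$'' and ``subject $i$'', for $i=1,\dots,k$.

\paragraph{The population.}
Let $H\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so that $H/\sqrt k$ is orthogonal. Let $\theta\in\R^{k\times B}$ have independent standard normal entries, and let $\mu:=H\theta/\sqrt k$. Then $\mu$ also has independent standard normal entries. Write $\theta_i$ and $\mu_i$ for the rows. In both groups, the address is uniform among the $2k$ chosen ones. Given $\theta$ and the address, the payload $V\in\{\pm1\}^B$ has independent coordinates, and the mean of $V_l$ is
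\[
  \begin{cases}
    \sin(\kappa\theta_{il}) & \text{for clue $i$, in either group},\\
    \tfrac12\sign\mu_{il} & \text{for subject $i$ in group $a$},\\
    0 & \text{for subject $i$ in group $b$}.
  \end{cases}
\]

\paragraph{The targets.}
Set $r_f:=0$ for the address tasks, $r_f:=1/16$ for the payload tasks, and $r_f:=1$ for all other tasks in $\Fs$. For almost every $\theta$, exactly fair features meet these targets. For subject $i$ in group $a$, independently flip with probability $1/3$ each payload bit that agrees with $\sign\mu_{il}$. Leave all other records unchanged, and predict each task by its coordinate. A bit of such a subject agrees with probability $3/4$ before the flip and $1/2$ after it, so the groups' distributions become equal. The bit is flipped with probability $1/4$, so each payload task has error $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. Thus $L^\star\le0$, and an $\alpha_0$-optimal learner has
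\begin{equation}
  \E\,\err_f\le r_f+\alpha_0\qquad\text{for every task }f.
  \label{eq:accurate}
\end{equation}
From here on, expectations also average over $\theta$.

\paragraph{The critic.}
The critic keeps the clues among its $m$ individuals from group $b$. With $\sigma:=\kappa^2/\sqrt{mB}$, it defines
\[
  \Lambda(i,v):=\sigma\sum_{(j,V')}H_{ij}\inner{V'}{v},\qquad 1\le i\le k,\quad v\in\{\pm1\}^B,
\]
where the sum runs over these clues, with index $j$ and payload $V'$. Given features $z$, its model applies the predictors of the $2B$ tasks. It decodes the predicted address to a nearest chosen address, and calls the predicted payload $\hat V$. It outputs
\[
  c(z):=
  \begin{cases}
    \frac12+\frac12\sin\Lambda(\hat\imath,\hat V) & \text{if the decoded address is subject $\hat\imath$},\\
    \frac12 & \text{if it is a clue}.
  \end{cases}
\]
This takes $O((k+m)B)$ elementary operations.

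\subsection{What the Critic Measures}

Define the \emph{lean} of a payload $v$ toward row $i$, and the scale at which the critic detects it, by
\[
  o(i,v):=\frac{\inner{\mu_i}{v}}{B},
  \qquad
  A:=\frac{m\sigma\kappa B}{2\sqrt k}=\frac{\kappa^3}{2}\sqrt{\frac{mB}{k}}.
\]
Below, $\max$ ranges over all $k2^B\le e^B$ pairs $(i,v)$, and $\|\cdot\|_2$ is taken over $\theta$. Each $o(i,v)$ is centered normal with variance $1/B$, so
\begin{equation}
  \bigl\|\max|o|\bigr\|_2\le C.
  \label{eq:max-lean}
\end{equation}

\begin{lemma}[The critic's response is nearly linear in the lean]
\label{lem:linear}
\[
  \E\,\max\,\bigl|\E[\sin\Lambda(i,v)\mid\theta]-A\,o(i,v)\bigr|\;\le\;C\kappa A.
\]
\end{lemma}

\begin{proof}
Fix $(i,v)$. Let $V^j$ be the payload of a random clue $j$, and let $\chi_j:=H_{ij}\inner{V^j}{v}$. Given $\theta$, the critic's $m$ individuals are independent. So $\E[\sin\Lambda(i,v)\mid\theta]=\im\Phi^m$, where
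\[
  \Phi=\Phi(i,v):=\frac12+\frac1{2k}\sum_{j=1}^k\E\bigl[e^{\sqrt{-1}\,\sigma\chi_j}\bigm|\theta_j\bigr].
\]
The terms of this sum are independent, since the rows $\theta_j$ are. Averaged over $\theta_j$, the payload $V^j$ is uniform. Thus $\chi_j$ is distributed as a sum of $B$ independent fair signs. It is symmetric, with $\E\chi_j^2=B$ and $\|\chi_j^2\|_{\psi_1}\le CB$.

\emph{The imaginary part.} We have $\E[\sin(\sigma\chi_j)\mid\theta_j]=\sigma\kappa H_{ij}\inner{\theta_j}{v}+\zeta_j+\zeta_j'$, where
\[
  \zeta_j:=\E[\sin(\sigma\chi_j)-\sigma\chi_j\mid\theta_j],
  \qquad
  \zeta_j':=\sigma H_{ij}\sum_{l=1}^Bv_l\bigl(\sin(\kappa\theta_{jl})-\kappa\theta_{jl}\bigr).
\]
Both are centered, by symmetry. Since $|\sin x-x|\le x^2$ for all real $x$, we have $\|\zeta_j\|_{\psi_1}\le C\sigma^2B\le C\sigma\kappa^2\sqrt B$. The $B$ terms of the sum in $\zeta_j'$ are independent and centered, with $\psi_1$ norms at most $C\kappa^2$. So $\|\zeta_j'\|_{\psi_1}\le C\sigma\kappa^2\sqrt B$ as well. Since $\sum_jH_{ij}\theta_j=\sqrt k\,\mu_i$,
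\[
  m\im\Phi=A\,o(i,v)+\frac m{2k}\sum_j(\zeta_j+\zeta_j').
\]
As $B\le k$, inequality~\eqref{eq:maximal} applies and gives
\begin{equation}
  \bigl\|\max|m\im\Phi-A\,o|\bigr\|_2\le Cm\sigma\kappa^2B/\sqrt k\le C\kappa A.
  \label{eq:imaginary}
\end{equation}
With~\eqref{eq:max-lean}, this also gives $\|\max m|\im\Phi|\|_2\le CA$.

\emph{The real part.} Since $0\le1-\cos x\le x^2/2$,
\[
  0\le1-\re\Phi\le\frac{\sigma^2}{4k}\sum_j\E[\chi_j^2\mid\theta_j].
\]
Each term of the sum has mean $B$ and $\psi_1$ norm at most $CB$. Centering the terms and applying~\eqref{eq:maximal} gives $\|\max m(1-\re\Phi)\|_2\le Cm\sigma^2B=C\kappa^4$. Since $mB\le k$, we have $A\le\kappa^3$. Hence $\|\max m|1-\Phi|\|_2\le C\kappa$.

\emph{The power.} We have $\im\Phi^m=(\im\Phi)\sum_{p=0}^{m-1}\Phi^p\,\overline\Phi^{\,m-1-p}$. Since $|\Phi|\le1$, each term of this sum is within $m|1-\Phi|$ of $1$. Therefore
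\[
  |\im\Phi^m-m\im\Phi|\le m|\im\Phi|\cdot m|1-\Phi|.
\]
By the Cauchy--Schwarz inequality, the maximum of the right side has expectation at most $C\kappa A$. Adding~\eqref{eq:imaginary} proves the lemma.
\end{proof}

\subsection{What the Learner Cannot Hide}

Fix an $\alpha_0$-optimal learner with $n$ samples. Encode a new individual with its representation, and decode the features as the critic does. The average lean in group $g$ is
\[
  \Omega_g:=\E\bigl[\Ind[\text{the decoded address is a subject}]\;o(\hat\imath,\hat V)\bigm|G=g\bigr].
\]

\begin{lemma}[Accurate features keep the lean]
\label{lem:lean}
$\displaystyle\Omega_a-\Omega_b\ge\frac1{4\sqrt{2\pi}}-C\sqrt{\alpha_0}-C\sqrt{n/k}$.
\end{lemma}

\begin{proof}
\emph{The address survives.} By~\eqref{eq:accurate}, the expected number of wrongly predicted address bits in either group is at most $2\alpha_0B$. Decoding can fail only if at least $B/8$ bits are wrong, which has probability at most $16\alpha_0$. Let
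\[
  \Omega_g':=\frac1{2k}\sum_{i=1}^k\E\bigl[o(i,\hat V)\bigm|G=g,\ \text{the true address is subject }i\bigr].
\]
This is $\Omega_g$ with the true address in place of the decoded one. The two integrands agree unless decoding fails, and they differ by at most $2\max|o|$. By~\eqref{eq:max-lean} and the Cauchy--Schwarz inequality, $|\Omega_g-\Omega_g'|\le C\sqrt{\alpha_0}$.

\emph{The learner knows little about a typical row.} Let $W$ be the $n$ samples available to the learner. They consist of $4nB$ bits, so their entropy is at most $3nB$. The rows of $\mu$ are independent, so
\begin{equation}
  \sum_{i=1}^k\MI(\mu_i;W)\le\MI(\mu;W)\le3nB.
  \label{eq:rows}
\end{equation}

\emph{The only useful guide is the individual's own payload.} Condition on $G=g$ and on the true address being subject $i$. This does not change the law of $(\theta,W)$. The true payload $V$ depends on $(\theta,W)$ only through $\mu_i$, and $\hat V$ is computed from $W$, $V$ and independent randomness. Hence
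\[
  \MI(\mu_i;\hat V\mid V)\le\MI(\mu_i;W\mid V)\le\MI(\mu_i,V;W)=\MI(\mu_i;W).
\]
Given $V$, the coordinates of $\mu_i$ are independent. In group $b$ they are standard normal. In group $a$, coordinate $l$ has density $1+\frac12V_l\sign x$ with respect to the standard normal distribution. Thus $\E[\mu_i\mid V]=\lambda_gV$, with $\lambda_a:=1/\sqrt{2\pi}$ and $\lambda_b:=0$. The densities are at most $3/2$, so the centered coordinates are $C$-sub-Gaussian. For each fixed $v$, the variable $\inner{\mu_i-\lambda_gV}{v}/B$ is therefore $(C/\sqrt B)$-sub-Gaussian given $V$. Apply~\eqref{eq:information} conditionally on $V$, and then Jensen's inequality:
\[
  \bigl|\E\,o(i,\hat V)-\lambda_g\,\E\inner{V}{\hat V}/B\bigr|\le C\sqrt{\MI(\mu_i;W)/B}.
\]
Averaging over $i$, with Jensen's inequality and~\eqref{eq:rows}, gives
\begin{equation}
  \Bigl|\Omega_g'-\lambda_g\,\E\bigl[\Ind[\text{subject}]\,\inner{V}{\hat V}/B\bigm|G=g\bigr]\Bigr|\le C\sqrt{n/k},
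  \label{eq:own}
\end{equation}
where the indicator refers to the true address.

\emph{The payload survives.} By~\eqref{eq:accurate}, each payload bit is predicted wrongly in group $a$ with probability at most $1/8+2\alpha_0$. Half of the individuals are subjects, and $V_l\hat V_l=1-2\cdot\Ind[\hat V_l\ne V_l]$. Hence
\[
  \E\bigl[\Ind[\text{subject}]\,\inner{V}{\hat V}/B\bigm|G=a\bigr]\ge\frac12-2\Bigl(\frac18+2\alpha_0\Bigr)=\frac14-4\alpha_0.
\]
Insert this into~\eqref{eq:own} for group $a$, and use $\lambda_b=0$ for group $b$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Its Corollaries}
\label{app:corollaries}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Given $\theta$, the critic's samples are independent of the representation and of the new individual's features. Lemma~\ref{lem:linear} bounds the maximum over all $(i,v)$, so it applies to whichever pair $(\hat\imath,\hat V)$ is decoded. Averaging over all the randomness,
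\[
  \Bigl|\E[c(Z)\mid G=g]-\frac12-\frac A2\,\Omega_g\Bigr|\le C\kappa A.
\]
The expected gap is at least the expected signed difference between the groups. By Lemma~\ref{lem:lean},
\[
  \E\,\Delta(c)\ge\frac A2\Bigl(\frac1{4\sqrt{2\pi}}-C\sqrt{\alpha_0}-\frac C{\sqrt{C_1}}-C\kappa\Bigr).
\]
Choose $\alpha_0$ and $\kappa$ small and $C_1$ large, so that the bracket is at least $1/20$. Since $k\le2\max\{C_1n,mB\}$,
\[
  \E\,\Delta(c)\ge\frac{\kappa^3}{80}\sqrt{\frac{mB}k}\ge\frac{\kappa^3}{80\sqrt{2C_1}}\min\Bigl\{1,\sqrt{\frac{mB}n}\Bigr\}.
\]
As $B\ge D/3$, this gives~\eqref{eq:lower} on average over $\theta$ when $\gamma$ is small enough. Some $\theta$ attains at least the average. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:complexity}.}
(i) The upper bound is Theorem~\ref{thm:learn}(i). If $n<\gamma^2mD/\eps^2$, then $n\le2^{\gamma D}$ and the right side of~\eqref{eq:lower} exceeds $\eps$.

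(ii) The upper bound is Theorem~\ref{thm:learn}(ii), with $d<2^{D+1}$. If $n\le2^{\gamma D}$, then Theorem~\ref{thm:lower} with $m=n$ gives a model with expected gap at least $\gamma>\eps$.

(iii) If the VC dimension is finite, so is the dual VC dimension, and Theorem~\ref{thm:learn} applies. Otherwise both are infinite. Given $n$, apply Theorem~\ref{thm:lower} with any $D\ge\max\{D_0,n\}$ for which $n\le2^{\gamma D}$. The expected gap is at least $\gamma>\eps$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:length}.}
Let $m:=\lceil n/T\rceil$ and $n':=2Tm$, so that $n+Tm\le n'\le2(n+T)\le2^{\gamma D}$. Take the critic of Theorem~\ref{thm:lower} for $m$ and $n'$, and let the opponent run it on $m$ new samples in each round. Simulate both sides of the debate, and output the proposal of a uniformly random round. This is an $\alpha_0$-optimal learner with at most $n'$ samples, and it is $\eps$-fair against the critic. By~\eqref{eq:lower}, $\eps\ge\gamma\min\{1,\sqrt{D/(2T)}\}$. Since $\eps<\gamma$, it follows that $T\ge\gamma^2D/(2\eps^2)$. \hfill$\square$

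\end{document}
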